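# A One-Identity Proof of the Performance Guarantee in Active Informativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Rapisarda, Lu and Liu select the next input of a noisy linear system by solving a semi-definite program. Their main theorem assumes a full row-rank data matrix, a compact input set, and known bounds on the past noise energy and on the next noise sample. It states that, whenever the program is feasible, the selected input does not decrease the performance certifiable from the data. We give a shorter, self-contained proof under the same assumptions. After a least-squares estimate of the prediction error, a single identity writes the updated certificate as a sum of positive semi-definite matrices.

**Index Terms:** Input design; data informativity; linear matrix inequalities.

## I. Introduction

*Online input design* uses the measurements already taken on a system to decide how to excite it next. For noiseless data it yields experiments of minimal length (see [2], [3]). For noisy data, quantitative guarantees are known for off-line designs (see [4], [5]), and the online method of [6] enforces a lower bound on the smallest singular value of the data matrix.

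Wang, Rapisarda, Lu and Liu [1] measure the quality of noisy data by the best performance certified by a linear matrix inequality (LMI) of the type given by the matrix S-lemma [7]. A new sample brings information, but it also enlarges the noise bound, so this measure can decrease. They therefore ask: *which input ensures that the certified performance does not deteriorate, whichever admissible state is observed next?* Their main result, Theorem 2 of [1], shows that under the rank, noise and input assumptions recalled in Section II, every feasible point of a certain semi-definite program (SDP) provides such an input.

The proof in [1] is the only one we know of. It parametrizes the data-consistent systems by matrix contractions, using [8], and deduces a parametrization of the next state. It then bounds the contribution of the new sample by a tangent inequality, Young's matrix inequality and an outer-product estimate. Finally, it matches this bound to the SDP by a Schur complement.

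This note simplifies both halves of that argument:

1. In Section III-B we locate the prediction error directly from the normal equations, without parametrizing the data-consistent systems.
2. In Section IV-B we replace the chain of matrix bounds and the Schur complement by one exact identity, (11), from which the theorem is read off.

The tools are classical. Lemma 1 is the rank-one case of Douglas' lemma [9], and the least-squares inequality (4) appears in [8]. Multiplying a block LMI by a matrix that contains the uncertainty is a standard way to prove sufficiency in S-procedure arguments and in Petersen's lemma (see [10], [11] for these results). The framework, the SDP, the update formula (6) and the idea of linearizing around a reference vector all belong to [1]. Our contribution is only the shorter proof, which invokes no result from these references.

Sections II and III-A fix the setting, Section III-B contains two lemmas, and Section IV contains the SDP, the theorem and its proof.

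### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semi-definite order, and $\operatorname{He}(M):=M+M^\top$. For $P\succeq0$, the matrix $P^{1/2}$ is its positive semi-definite square root. The remaining symbols follow [1] where possible.

## II. Background material

### A. Data-consistent systems

Consider the system
$$
x_{t+1}=\Theta_\star w_t+e_t,\qquad w_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix}\in\mathbb R^{p},\qquad p:=n+m .
$$
The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ are measured, while $\Theta_\star=[A_\star\ B_\star]$ and the noise $e_t$ are unknown. At time $T$ the data are
$$
W_T:=[w_0\ \cdots\ w_{T-1}],\qquad Y_T:=[x_1\ \cdots\ x_T],
$$
and $u_T$ must be chosen from a set $\mathcal U\subset\mathbb R^m$. The following assumptions are those of [1], with its two noise assumptions merged.

**Assumption 1 (Rank).** $\operatorname{rank}W_T=p$.

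**Assumption 2 (Noise bounds).** For known symmetric matrices $\Delta_T$ and $\Delta_{T+1}$,
$$
\sum_{t=0}^{T-1}e_te_t^\top\preceq\Delta_T,\qquad e_Te_T^\top\preceq\Omega_T:=\Delta_{T+1}-\Delta_T .
$$

**Assumption 3 (Inputs).** $\mathcal U$ is compact.

The set of *data-consistent systems* is
$$
\Sigma_T:=\{\Theta\in\mathbb R^{n\times p}:(Y_T-\Theta W_T)(Y_T-\Theta W_T)^\top\preceq\Delta_T\}.
$$
It contains $\Theta_\star$. The data enter the LMIs of [1] through the matrix
$$
N_T:=\begin{bmatrix}\Delta_T&0\\0&0_{p\times p}\end{bmatrix}-\sum_{t=0}^{T-1}\begin{bmatrix}x_{t+1}\\-w_t\end{bmatrix}\begin{bmatrix}x_{t+1}\\-w_t\end{bmatrix}^\top. \tag{1}
$$

### B. Least-squares description of $\Sigma_T$

Define
$$
\begin{aligned}
\mathbf A_T&:=W_TW_T^\top\succ0, &\qquad \zeta_T&:=\mathbf A_T^{-1}W_TY_T^\top,\\
\widehat E&:=Y_T-\zeta_T^\top W_T, &\qquad \mathbf Q_T&:=\Delta_T-\widehat E\widehat E^\top .
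\end{aligned}\tag{2}
$$
The normal equations $\widehat EW_T^\top=0$ hold by construction. They give $\mathbf Q_T=\Delta_T-Y_TY_T^\top+Y_TW_T^\top\mathbf A_T^{-1}W_TY_T^\top$, which is the definition used in [1].

For any $\Theta$, put $G:=\Theta-\zeta_T^\top$. Then $Y_T-\Theta W_T=\widehat E-GW_T$, and by the normal equations
$$
(Y_T-\Theta W_T)(Y_T-\Theta W_T)^\top=\widehat E\widehat E^\top+G\mathbf A_TG^\top. \tag{3}
$$
Consequently
$$
\Theta\in\Sigma_T\iff G\mathbf A_TG^\top\preceq\mathbf Q_T. \tag{4}
$$
Taking $\Theta=\Theta_\star$ shows that $\mathbf Q_T\succeq0$.

## III. The framework

### A. Set-up

A control problem is specified by three data-independent objects: a symmetric matrix $\mathcal F(\vartheta,\rho)$, affine in the decision variables $\vartheta$ and the performance level $\rho$; a constant matrix $O$ with $n+p$ columns; and a constraint set $\mathcal K$. With a multiplier $\alpha\ge0$, the *certificate matrix* is
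$$
\mathcal C_T(\vartheta,\alpha,\rho):=\mathcal F(\vartheta,\rho)-\alpha ON_TO^\top .
$$

**Definition 1 (Performance index).**
$$
\rho_T^\star:=\sup\{\rho:\ \exists\,(\vartheta,\alpha,\rho)\in\mathcal K\text{ with }\mathcal C_T(\vartheta,\alpha,\rho)\succeq0\}. \tag{5}
$$

**Definition 2 (Admissible observation).** Let $u\in\mathcal U$ and $w_T(u):=[x_T^\top\ u^\top]^\top$. A vector $y$ is an *admissible observation* for $u$ if $y=\Theta w_T(u)+e$ for some $\Theta\in\Sigma_T$ and some $e$ with $ee^\top\preceq\Omega_T$.

Appending the sample $u_T=u$, $x_{T+1}=y$ adds $\Omega_T$ to $\Delta_T$ and one term to the sum in (1). Hence, at every $(\vartheta,\alpha,\rho)$,
$$
\mathcal C_{T+1}=\mathcal C_T-\alpha\mathbf R_h+\alpha hh^\top, \tag{6}
$$
where
$$
h:=O\begin{bmatrix}y\\-w_T(u)\end{bmatrix},\qquad J:=O\begin{bmatrix}I_n\\0\end{bmatrix},\qquad \mathbf R_h:=J\Omega_TJ^\top .
$$

By Assumption 3 we can fix $\bar\sigma_T\ge0$ such that $w_T(u)^\top\mathbf A_T^{-1}w_T(u)\le\bar\sigma_T^2$ for all $u\in\mathcal U$. As in [1], set
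$$
\mathcal R_T:=\{\mathbf Q_T^{1/2}v+\Omega_T^{1/2}v':\ \|v\|\le\bar\sigma_T,\ \|v'\|\le1\}.
$$

### B. Two lemmas

The first lemma handles both summands of $\mathcal R_T$, including the case where $\mathbf Q_T$ or $\Omega_T$ is singular.

**Lemma 1.** *Let $P\succeq0$ and $r\ge0$. If a vector $f$ satisfies $ff^\top\preceq r^2P$, then $f=P^{1/2}v$ for some $v$ with $\|v\|\le r$.*

*Proof.* The hypothesis makes $f$ orthogonal to $\ker P$, so $f=Pa$ for some $a$. Take $v:=P^{1/2}a$. Then $\|v\|^4=(a^\top f)^2\le r^2a^\top Pa=r^2\|v\|^2$. $\square$

**Lemma 2.** *Under Assumptions 1–3, every admissible observation $y$ for $u\in\mathcal U$ satisfies $y-\zeta_T^\top w_T(u)\in\mathcal R_T$.*

*Proof.* Write $w:=w_T(u)$ and take $\Theta$, $e$ as in Definition 2, so that $y-\zeta_T^\top w=Gw+e$. The Cauchy–Schwarz inequality gives $ww^\top\preceq\bar\sigma_T^2\mathbf A_T$. By (4), $(Gw)(Gw)^\top\preceq\bar\sigma_T^2\mathbf Q_T$. Apply Lemma 1 to $Gw$ and to $e$. $\square$

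## IV. Input design and its performance guarantee

### A. The SDP

We recall the program of [1]. Fix a margin $\nu_T\ge0$, a tolerance $\varepsilon_T>0$, and a baseline $\bar\rho_T$ with
$$
\rho_T^\star-\varepsilon_T\le\bar\rho_T\le\rho_T^\star. \tag{7}
$$
Fix also centers $c_j\in\mathbb R^n$ and matrices $D_j\in\mathbb R^{n\times n}$ that define a *cover*
$$
\mathcal R_T\subseteq\bigcup_{j=1}^{M_T}\{c_j+D_jz:\ \|z\|\le1\}, \tag{8}
$$
and a *reference vector* $\bar h_j$ for each $j$. In [1] the $\bar h_j$ come from a preliminary second-order cone program. Here they may be arbitrary.

The decision variables are $\alpha$, $\widehat u$, $\delta$ and $\{\vartheta_j,\theta_j\}_{j=1}^{M_T}$. Define
$$
\widehat w:=\begin{bmatrix}\alpha x_T\\ \widehat u\end{bmatrix},\qquad
\widehat h_{0,j}:=O\begin{bmatrix}\zeta_T^\top\widehat w\\-\widehat w\end{bmatrix}+\alpha Jc_j,\qquad
B_j:=JD_j,
$$
$$
X_{T,j}:=\mathcal C_T(\vartheta_j,\alpha,\bar\rho_T+\delta)+\operatorname{He}(\bar h_j\widehat h_{0,j}^\top)-(\alpha+\theta_j)\bar h_j\bar h_j^\top-\alpha\mathbf R_h-\nu_TI .
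$$
The SDP maximizes $\delta$ subject to $\delta\ge\varepsilon_T$ and, for $j=1,\ldots,M_T$,
$$
\begin{gathered}
\alpha>0,\qquad \widehat u/\alpha\in\mathcal U,\qquad (\vartheta_j,\alpha,\bar\rho_T+\delta)\in\mathcal K,\qquad \theta_j>0,\\[2pt]
\mathcal M_j:=\begin{bmatrix}X_{T,j}&\alpha B_j\\ \alpha B_j^\top&\theta_jI_n\end{bmatrix}\succeq0 .
\end{gathered}\tag{9}
$$

### B. The main theorem

**Theorem 1 (Theorem 2 of [1]).** *Let Assumptions 1–3, (7) and (8) hold. Suppose that $(\alpha,\widehat u,\delta,\{\vartheta_j,\theta_j\})$ satisfies (9), and apply the input $u_T=\widehat u/\alpha$. Then for every admissible observation $x_{T+1}=y$,*
$$
\rho_{T+1}^\star\ge\bar\rho_T+\delta .
$$
*If in addition $\delta\ge\varepsilon_T$, as is the case at every feasible point of the SDP, then $\rho_{T+1}^\star\ge\rho_T^\star$.*

*Proof.* By Lemma 2 and (8), $y=\zeta_T^\top w_T(u_T)+c_j+D_jz$ for some $j$ and some $z$ with $\|z\|\le1$. Since $\widehat w=\alpha w_T(u_T)$, the vector $h$ in (6) satisfies
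$$
\alpha h=\widehat h_{0,j}+\alpha B_jz. \tag{10}
$$

Evaluate $\mathcal C_T$ and $\mathcal C_{T+1}$ at the point $(\vartheta_j,\alpha,\bar\rho_T+\delta)\in\mathcal K$, and put $V:=[\,I\ \ \ \bar h_jz^\top]$. Multiplying out, and then using the definition of $X_{T,j}$ and (10), we obtain
$$
\begin{aligned}
V\mathcal M_jV^\top
&=X_{T,j}+\operatorname{He}\big(\bar h_j(\alpha B_jz)^\top\big)+\theta_j\|z\|^2\,\bar h_j\bar h_j^\top\\
&=\mathcal C_T-\alpha\mathbf R_h+\alpha\big(\operatorname{He}(\bar h_jh^\top)-\bar h_j\bar h_j^\top\big)-\theta_j(1-\|z\|^2)\,\bar h_j\bar h_j^\top-\nu_TI .
\end{aligned}
$$
Subtracting this from (6) gives
$$
\boxed{\ \mathcal C_{T+1}=V\mathcal M_jV^\top+\alpha(h-\bar h_j)(h-\bar h_j)^\top+\theta_j(1-\|z\|^2)\,\bar h_j\bar h_j^\top+\nu_TI.\ } \tag{11}
$$

All four terms on the right are positive semi-definite, so $\rho_{T+1}^\star\ge\bar\rho_T+\delta$ by (5). If $\delta\ge\varepsilon_T$, then $\bar\rho_T+\delta\ge\rho_T^\star$ by (7). $\square$

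**Remark 1 (Comparison with [1]).** The proof in [1] passes through the matrix $(\alpha^2/\theta_j)B_jB_j^\top$. Lemmas 4 and 5 there produce it by Young's inequality and an outer-product bound, and a Schur complement then absorbs it. In (11) this matrix never appears.

The parametrization of $\Sigma_T$ by matrix contractions (Proposition 1 of [8]) is not needed either. Our Lemma 1 takes its place and is not an extra ingredient: [1] already uses that fact, tacitly, to pass from $ee^\top\preceq\Omega_T$ to the second summand of $\mathcal R_T$. $\blacksquare$

**Remark 2 (Scope).** Identity (11) gives $\mathcal C_{T+1}\succeq\nu_TI$. With $\nu_T>0$, the theorem therefore also covers the examples of [1] whose index is defined by a strict LMI. The proof allows $\theta_j=0$, and it does not use the condition $D_j=D_j^\top\succ0$ imposed in [1]. Affinity of $\mathcal F$ and convexity of $\mathcal K$ and $\mathcal U$ matter only for solving the program. As in [1], the theorem does not assert that the SDP is feasible. $\blacksquare$

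**Remark 3 (Energy bound only).** Problem 1 of [1] is worded with the energy bound at time $T+1$, whereas its Theorem 2, like Theorem 1 above, uses the sample bound $ee^\top\preceq\Omega_T$. The energy bound alone suffices if the cover is changed.

Indeed, suppose that $y=\Theta w+e$, with $w=w_T(u_T)$ and
$$
(Y_T-\Theta W_T)(Y_T-\Theta W_T)^\top+ee^\top\preceq\Delta_{T+1}.
$$
By (3), $G\mathbf A_TG^\top+ee^\top\preceq\mathbf Q_T+\Omega_T$. By Cauchy–Schwarz, the prediction error $d=Gw+e$ then satisfies $dd^\top\preceq(1+\bar\sigma_T^2)(\mathbf Q_T+\Omega_T)$. Lemma 1 places $d$ in the ellipsoid
$$
\{(\mathbf Q_T+\Omega_T)^{1/2}v:\ \|v\|^2\le1+\bar\sigma_T^2\}.
$$
If the regions in (8) cover this ellipsoid, the rest of the proof of Theorem 1 applies unchanged. $\blacksquare$

## V. Conclusions

We reproved the main theorem of [1], under its original assumptions, in two elementary steps. The normal equations place the prediction error in one region of the cover. Identity (11) then turns the LMI of that region into a certificate for the updated data.
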